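\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\C}{\mathcal C}
\newcommand{\h}{\boldsymbol h}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ker}{Ker}

\title{Sphere Packing and the Leading Constant of the Single-Error Correction Threshold for Analog Error-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analog error-correcting codes (Analog ECCs) locate outliers in a real vector that is also affected by small noise. Let $\Gamma_2(n,n-r)$ be the optimal single-error correction threshold of a real linear code with length $n$ and redundancy $r$. Li \emph{et al.} \cite{Li} and Jiang \emph{et al.} \cite{JLHH} showed that its order is $n^{1+\frac1{r-1}}$ for fixed $r\ge2$. Their constants differ by a factor of order $r$.

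This paper shows that the leading constant is governed by the optimal density $D_r$ of sphere packings in $\R^r$. If $r\to\infty$ and $r=o(\log n)$, then
\[
\Gamma_2(n,n-r)=(1+o(1))\sqrt{\frac{2}{\pi r}}\;D_r^{-1/r}\,n^{1+\frac1{r-1}}.
\]
In this range, finding the asymptotic value of the threshold is therefore equivalent to finding the exponential rate of $D_r$. For every fixed $r\ge2$, we also prove that $\kappa_r=\lim_{n\to\infty}\Gamma_2(n,n-r)/n^{1+\frac1{r-1}}$ exists, and we determine it within a factor $5/4$ in terms of $D_{r-1}$. For redundancy three, $0.3624<\kappa_3<0.3713$.
\end{abstract}

\section{Introduction}

Analog in-memory devices multiply a vector by a matrix quickly but inexactly. Every output carries a small perturbation, and a faulty component can make an output entirely wrong. The \emph{analog error-correcting codes} of Roth \cite{Roth20} add redundant outputs so that faults of the second kind can be located.

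In this model the correct output is a codeword $c$ of a linear code $\C\subseteq\R^n$, and the decoder observes
\[
y=c+z+e,
\]
where $\|z\|_\infty\le\delta$ and $e$ is sparse. It must report every position with $|e_j|>\Delta$ and no position with $e_j=0$. When $e$ has at most one nonzero entry, the least ratio $\Delta/\delta$ for which this is possible is the threshold $\Gamma_2(\C)$. Its infimum over all real $[n,n-r]$ codes is denoted by $\Gamma_2(n,n-r)$.

For $r=2$, a construction of Roth \cite{Roth20} and a converse of Li \emph{et al.} \cite{Li} give $\Gamma_2(n,n-2)=\csc^2(\frac{\pi}{2n})$. For each fixed $r\ge2$, Li \emph{et al.} obtained codes with threshold $O(n^{1+\frac1{r-1}})$. The constant in their existence bound, as quoted in \cite{JLHH}, tends to $\pi$ as $r$ grows. Jiang \emph{et al.} \cite{JLHH} then proved that the exponent cannot be lowered. The constant in their main theorem has order $1/r$, and in simplified form their bound reads
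\begin{equation}\label{eq:old}
\Gamma_2(n,n-r)\ge\frac{1}{4\pi\sqrt3\,r}\,n^{1+\frac1{r-1}}.
\end{equation}
With the exponent settled, it remains to find the coefficient of $n^{1+\frac1{r-1}}$.

We identify this coefficient, with a relative error that vanishes as $r$ grows, in terms of the sphere packing density $D_r$. Our contributions are the following.
\begin{enumerate}
\item \textbf{A packing inequality for arbitrary norms.}
Consider a finite set in a high-dimensional normed space on which every norm-one functional has average absolute value at most one. We bound the size of the set in terms of its minimum distance, provided that this distance is small compared with the square root of the dimension (Theorem~\ref{thm:packing}). The bound involves the packing density of \emph{Euclidean} balls, whatever the norm.

\item \textbf{Matching bounds, including the leading constant.}
For all sufficiently small $\eps>0$, all $r\ge\eps^{-33}$ and all $n\ge\eps^{-6(r-1)}$, we prove
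\[
\Gamma_2(n,n-r)=(1+O(\eps))\sqrt{\frac{2}{\pi r}}\;D_r^{-1/r}\,n^{1+\frac1{r-1}},
\]
with an absolute implied constant (Theorem~\ref{thm:main}).

\item \textbf{The leading constant for every fixed redundancy.}
For each $r\ge2$ there is a constant $\kappa_r$ with $\Gamma_2(n,n-r)\sim\kappa_r n^{1+\frac1{r-1}}$ as $n\to\infty$. It satisfies
\[
\tfrac45\,U_r<\kappa_r\le U_r,\qquad
U_r:=a_r\Big(\frac{a_r}{D_{r-1}}\Big)^{\frac1{r-1}},\qquad
a_r:=\frac{\Gamma(\frac r2)}{\sqrt\pi\,\Gamma(\frac{r+1}2)}.
\]
For $r=3$ we obtain bounds that differ by less than $2.5\%$ (Theorem~\ref{thm:fixed} and Corollary~\ref{cor:fixed}).
\end{enumerate}
The second result is asymptotic in $r$, and we have not optimized the exponents $33$ and $6$. The third supplies usable constants for small $r$, but it does not evaluate $\kappa_r$ exactly for any individual $r\ge3$.

Parity matrices whose columns form a spherical code already appear in \cite{Roth22,WR}, and our upper bounds use the same idea with well-distributed columns. The main difficulty is the converse. The columns of a good code are separated in the norm whose unit ball is the noise zonotope of that code. A code could conceivably gain by making this zonotope a body that packs better than a ball. Volume comparisons, such as the count of disjoint caps in \cite{JLHH}, cannot rule this out, because they do not see packing density. We keep the John normalization of \cite{JLHH}, and we use a coupling with a Gaussian vector to extract a Euclidean sphere packing from an arbitrary code.

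Section~\ref{sec:prelim} collects definitions and tools, and Section~\ref{sec:sep} expresses the threshold as a separation condition. Section~\ref{sec:geo} proves the packing inequality. Section~\ref{sec:main} proves the matching bounds, Section~\ref{sec:fixed} treats every fixed redundancy, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Analog Error-Correcting Codes}

\textbf{Heights and thresholds.}
Let $|c|_{(0)}\ge\dots\ge|c|_{(n-1)}$ be the magnitudes of the entries of $c\in\R^n$. For a nonzero linear code $\C\subseteq\R^n$, put
\[
h_2(\C)=\sup_{c\in\C\setminus\{0\}}\frac{|c|_{(0)}}{|c|_{(2)}},\qquad \Gamma_2(\C)=2h_2(\C)+2,
\]
where a zero denominator gives $+\infty$. By \cite[Theorem 1]{Roth20}, a single-error-correcting decoder exists exactly when $\Delta/\delta\ge\Gamma_2(\C)$. Throughout, $2\le r<n$.

\textbf{Related works.}
Wei and Roth \cite{WR} constructed codes for several outliers. The height of a given code can be computed by linear programming \cite{AJ,RZYSJ}. Sharp bounds for single-error detection were obtained in \cite{Detect,Li}. For single-error correction with $r=3$, the codes of Song and Cai \cite{SC} have threshold at most $(\frac{2\sqrt2}{\pi}+o(1))n^{3/2}$; see the comparison table in \cite{JLHH}. The results closest to ours are those of \cite{Li,JLHH} described above.

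\subsection{Mathematical Preliminaries}

Table~\ref{tab:notation} lists our notation. Logarithms are natural. A set is \emph{$t$-separated} if distinct points of it are at distance at least $t$. The distance is Euclidean unless another norm is named.

\begin{table}[htbp]
\centering
\caption{Notation.}\label{tab:notation}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l}
\hline\hline
Notation & Description\\ \hline
$|x|$, $\#P$ & Euclidean norm of a vector; cardinality of a set.\\
$B$, $\omega_d$ & Euclidean unit ball of $\R^r$; volume of the unit ball of $\R^d$.\\
$\sigma$ & Uniform probability measure on the unit sphere $\Sp^{r-1}$.\\
$\sigma_\alpha$ & $\sigma$-measure of a cap of angular radius $\alpha$.\\
$\|x\|_K$ & Norm whose unit ball is the origin-symmetric convex body $K$.\\
$h_K(u)$ & Support function $\max_{x\in K}\ip{x}{u}$.\\
$D_d$ & Supremum of the densities of packings of equal balls in $\R^d$.\\
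$\Ent(X)$, $I(X;Y)$ & Differential entropy; mutual information.\\
$\varphi$, $\Phi$ & Standard normal density and distribution function.\\
\hline\hline
\end{tabular}
\end{table}

For every unit vector $u$ we have $\int|\ip{w}{u}|\,d\sigma(w)=a_r=2\omega_{r-1}/(r\omega_r)$. Moreover, $1/r\le a_r\le1$ and $a_r=(1+O(1/r))\sqrt{2/(\pi r)}$. The formula $\sigma_\alpha=\frac{(r-1)a_r}{2}\int_0^\alpha\sin^{r-2}t\,dt$ gives, for $\lambda\ge1$ and $0<\lambda\alpha\le\pi/2$,
\begin{equation}\label{eq:caps}
\frac{\sin^{r-1}\alpha}{2r}\le\sigma_\alpha\le\frac{\alpha^{r-1}}2,\qquad
\sigma_{\lambda\alpha}\le\lambda^{r-1}\sigma_\alpha .
\end{equation}

We use the standard facts that $2^{-d}\le D_d\le1$ and that $D_d$ is the supremum over periodic packings, together with the following two consequences \cite{CS,BHS}.

(P1) Every bounded measurable $\Omega\subseteq\R^d$ contains a $t$-separated set of at least $D_d\vol(\Omega)(2/t)^d/\omega_d$ points. This follows by translating periodic packings at random.

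(P2) If $\Omega$ is Jordan measurable, its $t$-separated subsets have at most $(D_d\vol(\Omega)+o(1))(2/t)^d/\omega_d$ points as $t\to0$.

\begin{theorem}[John's theorem; see \cite{Ball97}]\label{thm:john}
Every origin-symmetric convex body in $\R^r$ has an invertible linear image $K$ with $B\subseteq K\subseteq\sqrt r B$ for which there are unit vectors $u_j$ and weights $c_j>0$ satisfying
\[
h_K(u_j)=1,\qquad \sum_jc_ju_ju_j^T=I_r,\qquad \sum_jc_j=r.
\]
\end{theorem}

Such a body $K$ is said to be in \emph{John position}.

\begin{theorem}[Geometric Brascamp--Lieb inequality \cite{Ball91,Ball97}]\label{thm:bl}
For $u_j,c_j$ as above and every integrable $f:\R\to[0,\infty)$,
\[
\int_{\R^r}\prod_jf(\ip{x}{u_j})^{c_j}\,dx\le\Big(\int_\R f\Big)^r.
\]
\end{theorem}

The last tool is needed only for $r=3$.

\begin{theorem}[Fejes T\'oth \cite{FT}; see also \cite{KLa}]\label{thm:ft}
Suppose that none of finitely many open disks in the plane contains the center of another. Then the sum of their areas is at most $2\pi/\sqrt3=4D_2$ times the area of their union.
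\end{theorem}

\section{A Separation Criterion for $\Gamma_2(\C)$}\label{sec:sep}

For $H=(\h_0,\dots,\h_{n-1})\in\R^{r\times n}$, the noise zonotope and its support function are
\[
S_H=\{Hx:\|x\|_\infty\le1\},\qquad h_{S_H}(u)=\sum_i|\ip{u}{\h_i}|.
\]
Multiplying $H$ on the left by an invertible matrix preserves $\Ker H$. When $H$ has rank $r$, we may therefore put $S_H$ in John position, as in \cite{JLHH}. The next lemma is the primal form of the dual expression in \cite[Theorem III.3]{JLHH}. We include a proof for completeness.

\begin{lemma}\label{lem:sep}
Let $0<T<\infty$.

(a) If $H$ has rank $r$ and $\Gamma_2(\Ker H)\le T$, then $\|a\h_i-b\h_j\|_{S_H}\ge2|a|/T$ for all $i\ne j$ and $a,b\in\R$.

(b) If $K\supseteq S_H$ is an origin-symmetric convex body and $\|\h_i-b\h_j\|_K\ge2/T$ for all $i\ne j$ and $b\in\R$, then $\Gamma_2(n,n-r)\le T$.
\end{lemma}

\begin{proof}
(a) Let $y=\|a\h_i-b\h_j\|_{S_H}$, and choose $x$ with $Hx=a\h_i-b\h_j$ and $\|x\|_\infty\le y$. Subtracting $a$ from $x_i$ and adding $b$ to $x_j$ gives a codeword $c$ with $|c|_{(2)}\le y$. Hence $|a|-y\le|c_i|\le(T/2-1)y$.

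(b) Let $c\in\Ker H$ be nonzero with $|c|_{(2)}\le1$. Let $i,j$ index its largest and second largest magnitudes, and assume $c_i>0$. Then
\[
(c_i+1)\h_i+c_j\h_j=\h_i-\sum_{t\ne i,j}c_t\h_t\in K,
\]
so $2c_i+2\le T$. By scaling, $\Gamma_2(\Ker H)\le T$. The same bound holds for every $(n-r)$-dimensional subspace of $\Ker H$.
\end{proof}

Deleting columns preserves the hypothesis of (b), so $\Gamma_2(n,n-r)$ is nondecreasing in $n$. Taking $K=wB$ in (b) gives the following bound for spherical codes.

\begin{corollary}\label{cor:sph}
Suppose that $n$ unit vectors $\h_i\in\R^r$ span lines with pairwise angles at least $\theta\in(0,\pi/2]$, and that $\sum_i|\ip{u}{\h_i}|\le w$ for every unit vector $u$. Then $\Gamma_2(n,n-r)\le2w/\sin\theta$.
\end{corollary}

\section{A Packing Inequality for Arbitrary Norms}\label{sec:geo}

In this section and the next, $\eps_0\le1/32$ is a sufficiently small positive absolute constant, all implied constants are absolute, and
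\begin{equation}\label{eq:range}
0<\eps\le\eps_0,\qquad r\ge\eps^{-33}.
\end{equation}
We first compare packings inside a ball with packings of space, by a standard deletion argument.

\begin{lemma}\label{lem:ball}
For $R>0$, a $1$-separated subset of $RB$ has at most $4D_r(2R+2)^r$ points.
\end{lemma}

\begin{proof}
Let the set have $M$ points. Take a cubic torus of volume $2k\omega_r(R+1)^r$, with the integer $k$ so large that its side exceeds $2R+2$. Place $k$ independent uniform translates of the set on the torus. Delete each point that lies within distance $R+1$ of the center of another translate.

A given point is deleted with probability at most $1/2$, so some outcome retains at least $kM/2$ points. These points are $1$-separated. They define a periodic packing of balls of radius $1/2$ with density at least $M/(4(2R+2)^r)$.
\end{proof}

The next lemma couples a random vector with a Gaussian vector. It combines two known devices. One is conditioning on the output of a weak Gaussian channel, as in the decompositions of Eldan \cite{Eldan} and of El Alaoui and Montanari \cite{EM}. The other is the Knothe--Rosenblatt map \cite{Knothe}, used as in Talagrand's transportation inequality \cite{Tal}. John position allows us to work with first moments only.

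\begin{lemma}\label{lem:couple}
Let $K\subseteq\R^r$ be in John position. Let $X$ be a bounded random vector with a bounded density, and suppose that
\begin{equation}\label{eq:moment}
\E|\ip{X}{u}|\le(1+2\eps)h_K(u)\quad\text{for all }u\in\R^r.
\end{equation}
Then $X$ can be coupled with a standard Gaussian vector $G\in\R^r$ so that
\begin{equation}\label{eq:L2}
\big|\E[X\phi(G)]\big|\le\eps^{-2}\big(\E\phi(G)^2\big)^{1/2}
\end{equation}
for every real function $\phi$ with $\E\phi(G)=0$ and $\E\phi(G)^2<\infty$, and so that $A=\E[XG^T]$ satisfies
\begin{equation}\label{eq:det}
\det A\ge(2\pi e)^{-r/2}\exp(\Ent(X)-3\eps r).
\end{equation}
In particular, $|Az|\le\eps^{-2}|z|$ for all $z$.
\end{lemma}

\begin{proof}
Let $W$ be a standard Gaussian vector independent of $X$, and put $Y=\eps^2X+W$. We first bound $I(X;Y)$. Define
\[
\psi(t)=\begin{cases}t^2/2,&|t|\le1/\eps,\\ |t|/\eps-1/(2\eps^2),&|t|>1/\eps.\end{cases}
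\]
This function is $\eps^{-1}$-Lipschitz, $\psi(t)\le t^2/2$, and $\int e^{-\psi}\le\sqrt{2\pi}+2\eps\le\sqrt{2\pi}\,e^\eps$. Put $\Psi(y)=\sum_jc_j\psi(\ip{y}{u_j})$, with $u_j,c_j$ from Theorem~\ref{thm:john}. Since $\E|\ip{X}{u_j}|\le2$, we have $\E\Psi(Y)\le r(\frac12+2\eps)$. Nonnegativity of relative entropy and Theorem~\ref{thm:bl} give
\[
\Ent(Y)\le\E\Psi(Y)+\log\int e^{-\Psi}\le\frac r2\log(2\pi e)+3\eps r.
\]
Thus $I(X;Y)=\Ent(Y)-\Ent(W)\le3\eps r$, and
\begin{equation}\label{eq:cond}
\Ent(X\mid Y)\ge\Ent(X)-3\eps r.
\end{equation}

Let $f_j$ and $F_j$ be the conditional density and distribution function of $X_j$ given $(Y,X_0,\dots,X_{j-1})$. Set $G_j=\Phi^{-1}(F_j(X_j))$. Then $G_j$ is standard normal and independent of $(Y,X_0,\dots,X_{j-1})$, and the latter variables determine $G_0,\dots,G_{j-1}$. Hence $G$ is a standard Gaussian vector independent of $Y$. Also $A_{ij}=\E[X_iG_j]=0$ for $i<j$, so $A$ is triangular.

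The function $x\mapsto\varphi(\Phi^{-1}(F_j(x)))$ is absolutely continuous and compactly supported, with derivative $-\Phi^{-1}(F_j(x))f_j(x)$. Integration by parts gives
\[
A_{jj}=\E\int\varphi(\Phi^{-1}(F_j(x)))\,dx\ge\E\,\frac{\varphi(G_j)}{f_j(X_j)}.
\]
By Jensen's inequality,
\[
\log A_{jj}\ge-\tfrac12\log(2\pi e)+\Ent(X_j\mid Y,X_0,\dots,X_{j-1}).
\]
These conditional entropies are finite, since each is bounded above and their sum is $\Ent(X\mid Y)$. Summing over $j$ and using Eq.~\eqref{eq:cond} proves Eq.~\eqref{eq:det}.

Finally, independence gives $\E[Y\phi(G)]=0$. Therefore $\E[X\phi(G)]=-\eps^{-2}\E[W\phi(G)]$. Taking the inner product with any unit vector and applying the Cauchy--Schwarz inequality proves Eq.~\eqref{eq:L2}. The last assertion is the case $\phi(G)=\ip{z}{G}$.
\end{proof}

We would like $K$ to contain almost the whole ellipsoid $\sqrt{2/\pi}\,AB$. The next lemma proves a weaker statement that suffices for packing: the inclusion holds for the differences of points of a large set.

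\begin{lemma}\label{lem:Q}
In the setting of Lemma~\ref{lem:couple}, there is a compact set $Q\subseteq\eps^{-1}B$ with $\vol(Q)\ge\frac12\omega_r\eps^{-r}$ such that
\[
x,y\in Q,\ |x-y|<1\quad\Longrightarrow\quad\|A(x-y)\|_K<\sqrt{\pi/2}\,(1+3\eps).
\]
\end{lemma}

\begin{proof}
For a unit vector $z$, define
\[
\phi_z=\sgn\ip{z}{G}-\sqrt{2/\pi}\,\ip{z}{G},\qquad \zeta(z)=\E[X\phi_z].
\]
By Eq.~\eqref{eq:moment}, the vector $\E[X\sgn\ip{z}{G}]$ lies in $(1+2\eps)K$. Since $B\subseteq K$,
\begin{equation}\label{eq:good}
\sqrt{2/\pi}\,\|Az\|_K\le1+2\eps+|\zeta(z)|.
\end{equation}
Call $z$ \emph{bad} if $|\zeta(z)|>\eps$. Let $V$ be a maximal set of bad unit vectors with $|\ip{v}{v'}|\le\eps^{13}$ for all distinct $v,v'\in V$. It is finite by compactness, and we now bound its size.

For unit vectors $z,z'$ with $\tau=\ip{z}{z'}$, the classical identity $\E[\sgn\ip{z}{G}\sgn\ip{z'}{G}]=\frac2\pi\arcsin\tau$ gives
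\begin{equation}\label{eq:cubic}
|\E[\phi_z\phi_{z'}]|=\tfrac2\pi|\arcsin\tau-\tau|\le|\tau|^3.
\end{equation}
Put $t=(2\eps^{33})^{1/2}$. Fix a unit vector $w$, and suppose that exactly $k$ elements $v\in V$ satisfy $\ip{w}{\zeta(v)}\ge t|\zeta(v)|$. Apply Eq.~\eqref{eq:L2} to the sum of the corresponding functions $\phi_v$. By Eq.~\eqref{eq:cubic},
\[
kt\eps\le\eps^{-2}\big(k+k^2\eps^{39}\big)^{1/2}.
\]
Squaring gives $2k^2\eps^{39}\le k+k^2\eps^{39}$, so $k\le\eps^{-39}\le r^2$.

If $w$ is uniform on the sphere, Eq.~\eqref{eq:caps} shows that a given $v$ is counted with probability at least $\frac1{2r}(1-t^2)^{(r-1)/2}\ge\frac1{2r}e^{-rt^2}$. Averaging over $w$ yields
\[
\#V\le2r^3\exp(2\eps^{33}r).
\]

Now define
\[
Q=\{x\in\eps^{-1}B:\ |\ip{x}{v}|\le\eps^{15}/2\ \text{ for all }v\in V\}.
\]
Each $v$ removes two caps from $\eps^{-1}B$, and each cap lies in a ball of radius $\eps^{-1}(1-\eps^{32}/4)^{1/2}$. The fraction of the volume removed is therefore at most
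\[
4r^3\exp\big(2\eps^{33}r-\eps^{32}r/8\big)\le4r^3\exp(-\eps^{32}r/16)\le4r^3\exp(-r^{1/33}/16)\le\tfrac12,
\]
by Eq.~\eqref{eq:range}.

Let $x,y\in Q$ and $z=x-y$, with $|z|<1$. If $|z|\le\eps^2$, then $\|Az\|_K\le|Az|\le1$. Otherwise $|\ip{z/|z|}{v}|\le\eps^{13}$ for every $v\in V$. By maximality of $V$, the vector $z/|z|$ is not bad, and Eq.~\eqref{eq:good} completes the proof.
\end{proof}

\textbf{Remark.}
The cube in Eq.~\eqref{eq:cubic} is essential. If $\eta$ denotes the correlation allowed in $V$, the number of slabs grows at an exponential rate proportional to $\eta^3$. The volume cut off by one slab decays at a rate proportional to $\eta^2$. For small $\eta$ the second rate is the larger.

\begin{theorem}\label{thm:packing}
Assume Eq.~\eqref{eq:range}, and let $0<s\le\eps^5\sqrt r$. Let $K\subseteq\R^r$ be an origin-symmetric convex body. Let $P$ be a nonempty finite set that is $s$-separated in $\|\cdot\|_K$ and satisfies
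\[
\frac1{\#P}\sum_{p\in P}|\ip{p}{u}|\le(1+\eps)h_K(u)\quad\text{for all }u\in\R^r.
\]
Then
\[
s\,(\#P)^{1/r}\le(1+O(\eps))\sqrt{2\pi r}\;D_r^{1/r}.
\]
\end{theorem}

\begin{proof}
The hypotheses are invariant under invertible linear maps, so we may assume that $K$ is in John position. Let $X$ be the sum of a uniform point of $P$ and an independent uniform point of $\eps\sqrt rB$. The second summand has mean zero and variance at most $\eps^2$ in every unit direction. Since $|u|\le h_K(u)$, Eq.~\eqref{eq:moment} holds. Take $A$ and $Q$ from Lemmas~\ref{lem:couple} and~\ref{lem:Q}, and set
\[
\lambda=\frac{s\sqrt{2/\pi}}{1+3\eps},\qquad L=\lambda AQ\subseteq s\eps^{-3}B\subseteq\eps^2\sqrt r\,B.
\]

Suppose that $y+\lambda Ax$ and $y+\lambda Ax'$ are distinct points of $P$, with $x,x'\in Q$. Then $\|A(x-x')\|_K\ge s/\lambda$, so Lemma~\ref{lem:Q} forces $|x-x'|\ge1$. By Lemma~\ref{lem:ball}, every translate of $L$ contains at most
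\[
M=4D_r(2/\eps)^r(1+\eps)^r
\]
points of $P$. For any ball $B'$ of radius $\eps\sqrt r$, it follows that
\[
\#(P\cap B')\vol(L)=\int\#\big(P\cap B'\cap(y+L)\big)\,dy\le M(1+\eps)^r\vol(B').
\]
The density of $X$ at the center of $B'$ equals $\#(P\cap B')/(\#P\cdot\vol(B'))$. Since $e^{-\Ent(X)}$ is at most the supremum of this density,
\[
e^{-\Ent(X)}\le\frac{M(1+\eps)^r}{\#P\cdot\vol(L)}\le\frac{8D_r2^r(1+\eps)^{2r}}{\#P\cdot\lambda^r\omega_r\det A}.
\]
When we insert Eq.~\eqref{eq:det}, the entropy cancels and we obtain
\[
\#P\cdot\lambda^r\le8D_r2^re^{5\eps r}(2\pi e)^{r/2}/\omega_r.
\]
Take $r$-th roots and use $\omega_r^{1/r}=(1+O(\frac{\log r}{r}))\sqrt{2\pi e/r}$.
\end{proof}

\section{Proof of the Matching Bounds}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $\eps_0,C_0>0$ with the following property. Let $0<\eps\le\eps_0$, $r\ge\eps^{-33}$ and $n\ge\eps^{-6(r-1)}$, and put
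\[
T_*=\sqrt{\frac2{\pi r}}\;D_r^{-1/r}\,n^{1+\frac1{r-1}}.
\]
Then
\[
(1-C_0\eps)T_*\le\Gamma_2(n,n-r)\le(1+C_0\eps)T_*.
\]
\end{theorem}

In both halves of the proof we write $\nu=n^{1/(r-1)}\ge\eps^{-6}$, so that $n\nu=\nu^r$.

\begin{proof}[Proof of the lower bound]
Let $\C=\Ker H$ be an $[n,n-r]$ code with finite threshold. Put
\[
K=S_H,\qquad T=\max\{\Gamma_2(\C),T_*/2\},\qquad s=2n/T,\qquad x_i=n\h_i.
\]
Then $s\le4\sqrt{\pi r/2}/\nu\le\eps^5\sqrt r$. By Lemma~\ref{lem:sep}(a) and the formula for $h_{S_H}$,
\begin{equation}\label{eq:x}
\|ax_i-bx_j\|_K\ge s|a|\quad(i\ne j),\qquad\frac1n\sum_i|\ip{x_i}{u}|=h_K(u).
\end{equation}
In particular, no $x_i$ is zero. We will apply Theorem~\ref{thm:packing} to many multiples of each $x_i$. This requires most of the $x_i$ to be long.

Let $\rho=s\nu/10$, and let $m$ be the number of indices with $\|x_i\|_K<\rho$. For each such index, take the points $(\rho+js)x_i/\|x_i\|_K$ with integers $0\le j\le\nu/10$. All these points lie in $2\rho K$, and they are $s$-separated in $\|\cdot\|_K$ by Eq.~\eqref{eq:x}. Comparing volumes gives
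\[
m\nu/10\le(1+4\rho/s)^r\le(\nu/2)^r.
\]
Hence $m\le10\cdot2^{-r}n\le\eps n/4$.

Now put $q=\lceil\eps\nu/40\rceil$ and
\[
P=\{(1+10j/\nu)x_i:\ \|x_i\|_K\ge\rho,\ j=0,\dots,q-1\}.
\]
Two multiples of the same $x_i$ are at distance at least $10\rho/\nu=s$ in $\|\cdot\|_K$. For multiples of different $x_i$, the same bound follows from Eq.~\eqref{eq:x}. Thus $P$ is $s$-separated, and $\#P=q(n-m)\ge\eps\nu^r/80$. Every multiplier is at most $1+\eps/4$, so
\[
\frac1{\#P}\sum_{p\in P}|\ip{p}{u}|\le\frac{1+\eps/4}{1-\eps/4}\,h_K(u)\le(1+\eps)h_K(u).
\]
Since $(\eps/80)^{1/r}=1-O(\eps)$, Theorem~\ref{thm:packing} gives
\[
\frac{2n\nu}{T}\le(1+O(\eps))\sqrt{2\pi r}\;D_r^{1/r}.
\]
Equivalently, $T\ge(1-O(\eps))T_*$. For small $\eps_0$ this exceeds $T_*/2$, and therefore $T=\Gamma_2(\C)$.
\end{proof}

\begin{proof}[Proof of the upper bound]
We pack a small cap densely and then spread randomly rotated copies of it over the sphere. Put
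\[
\theta=2e^{-4\eps}D_r^{\frac1{r-1}}/\nu\le\eps^2,\qquad p=2\sigma_{\eps+\theta},\qquad k=\lfloor\eps/p\rfloor.
\]
By Eq.~\eqref{eq:caps}, we have $\frac1r(\eps/2)^{r-1}\le p\le(2\eps)^{r-1}$ and $p\le2e^{\eps r}\sigma_\eps$. Consequently,
\begin{equation}\label{eq:k}
2^r\le k\le\eps n,\qquad k\ge\frac{\eps e^{-\eps r}}{4\sigma_\eps}.
\end{equation}

Fix a cap of angular radius $\eps$. The set of points $t\xi$, with $\xi$ in the cap and $1\le t\le1+\eps\theta$, has volume at least $r\omega_r\sigma_\eps\eps\theta$. Use (P1) to choose a $(1+2\eps)\theta$-separated subset of it, and normalize its points. Each point moves by at most $\eps\theta$. We obtain a $\theta$-separated subset of the cap of size
\[
M\ge2\eps rD_r\sigma_\eps(2/\theta)^{r-1}e^{-2\eps r}.
\]
By Eq.~\eqref{eq:k}, $kM\ge\frac12\eps^2r\,e^{\eps(r-4)}n\ge2n$. We may therefore keep a subset $F$ of exactly $m=\lceil(1+3\eps)n/k\rceil$ points, and then $km\le(1+4\eps)n$.

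Let $O_1,\dots,O_k$ be independent uniform orthogonal matrices. Delete a point of $O_jF$ if, for some $l\ne j$, it or its negative is within angle $\eps+\theta$ of the center of the $l$-th rotated cap. Each point is deleted with probability at most $kp\le\eps$. By Markov's inequality, with probability at least $1/2$ there remain at least $(1-2\eps)km\ge n$ points. The lines through the remaining points have pairwise angles at least $\theta$.

Consider also the seminorm
\[
S(u)=\sum_{j=1}^k\frac1m\sum_{x\in F}|\ip{u}{O_jx}|.
\]
For a fixed unit vector $u$, this is a sum of $k$ independent variables in $[0,1]$, each with mean $a_r\ge1/r$. Hoeffding's inequality bounds the probability that $S(u)>(1+\eps)a_rk$ by $\exp(-2k\eps^2/r^2)$. Take an $\eps$-net of the sphere with at most $(3/\eps)^r$ points. Since $k\ge2^r$, with probability greater than $1/2$ we have $S\le(1+\eps)a_rk$ on the whole net. On that event, $S\le\frac{1+\eps}{1-\eps}a_rk$ on the sphere.

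Choose an outcome in both events, and use $n$ of the remaining points as columns. Corollary~\ref{cor:sph} applies with $w=(1+O(\eps))a_rn$ and gives
\[
\Gamma_2(n,n-r)\le(1+O(\eps))\,a_rD_r^{-\frac1{r-1}}n\nu.
\]
As $D_r\ge2^{-r}$, we have $D_r^{-1/(r-1)}\le2^{1/(r-1)}D_r^{-1/r}$. The right-hand side is thus at most $(1+O(\eps))T_*$.
\end{proof}

\begin{corollary}\label{cor:main}
If $r\to\infty$ and $r=o(\log n)$, then $\Gamma_2(n,n-r)=(1+o(1))T_*$. In particular, eventually
\[
\frac{1.208}{\sqrt r}\,n^{1+\frac1{r-1}}\le\Gamma_2(n,n-r)\le\frac{1.596}{\sqrt r}\,n^{1+\frac1{r-1}}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps=\max\{r^{-1/33},n^{-1/(6r-6)}\}\to0$. The numerical bounds follow from $D_r\ge2^{-r}$ and the Kabatiansky--Levenshtein bound $D_r\le2^{-(0.599-o(1))r}$ \cite{KL}.
\end{proof}

\textbf{Remark.}
Every improvement of the exponent in the upper bound on $D_r$, such as the recent one in \cite{Zub}, raises the constant $1.208$. Conversely, codes in this range that beat the constant $2\sqrt{2/\pi}=1.5957\ldots$ by a fixed factor would yield sphere packings exponentially denser than $2^{-r}$. Some upper restriction on $r$ is necessary, because the codes in \cite[Proposition 6]{Roth20} have threshold $O(n/r)$ when $r$ is of order $\sqrt n$.

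\section{The Leading Constant for Every Fixed Redundancy}\label{sec:fixed}

In this section $r\ge2$ is fixed and $d=r-1$. Implied constants, and the positive constants $c$ and $C$, may depend on $r$. Recall that $U_r=a_r(a_r/D_d)^{1/d}$, and define
\[
b_r=\frac{2ra_r}{(r!\,\omega_r)^{1/r}},\qquad
\lambda_r=\begin{cases}1,&r=3,\\ \max\{1-\frac1r,\ D_d^{1/d}\},&r\ne3.\end{cases}
\]

\begin{theorem}\label{thm:fixed}
For every $r\ge2$, the limit $\kappa_r=\lim_{n\to\infty}\Gamma_2(n,n-r)/n^{r/d}$ exists, and
\[
\frac{\lambda_r}{b_r}\,U_r\le\kappa_r\le U_r.
\]
Moreover, $\kappa_r=(1+o(1))\sqrt{2/(\pi r)}\,D_r^{-1/r}$ as $r\to\infty$.
\end{theorem}

\begin{proof}
The last assertion follows from Theorem~\ref{thm:main} once the limit exists. We bound the upper limit, then the lower limit, and finally show that they agree.

\textbf{Upper bound.}
Fix a small $\eps>0$. Up to a null set, partition an open hemisphere into finitely many open Jordan measurable pieces $\Omega$ of diameter at most $\eps$. In each piece choose a compact Jordan measurable subset with at least a fraction $1-\eps$ of its area. These subsets and their negatives are at positive distances from one another.

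Project each piece orthogonally to the tangent hyperplane at one of its points. This does not increase distances, and it changes distances and areas by factors $1+O(\eps)$. Put $\theta=2(1-C\eps)(D_d/(a_rn))^{1/d}$. The sphere has area $2\omega_d/a_r$. By (P1), for suitable $C$ and large $n$, the subset chosen in $\Omega$ therefore contains a $\theta$-separated set of $\lceil2\sigma(\Omega)n\rceil$ points.

Together these sets have at least $n$ points, and for large $n$ their lines have pairwise angles at least $\theta$. For every unit vector $u$, the sum of $|\ip{u}{x}|$ over these points is at most $(a_r+\eps+o(1))n$. Apply Corollary~\ref{cor:sph} and let $\eps\to0$. The upper limit is at most $U_r$.

\textbf{Lower bound.}
Let $T=\Gamma_2(\Ker H)<\infty$, with $S_H$ in John position. By Eq.~\eqref{eq:old}, $T/n\to\infty$. With $u_j,c_j$ from Theorem~\ref{thm:john}, define the norm $N(x)=\sum_jc_j|\ip{x}{u_j}|$. Then
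\begin{equation}\label{eq:N}
|x|\le N(x)\le\sqrt r\,|x|,\qquad\sum_iN(\h_i)=\sum_jc_jh_{S_H}(u_j)=r.
\end{equation}
As in Ball's volume estimate \cite{Ball91}, polar coordinates and Theorem~\ref{thm:bl} give $r!\,\omega_r\int N^{-r}d\sigma=\int_{\R^r}e^{-N}\le2^r$. By H\"older's inequality,
\begin{equation}\label{eq:J}
J:=\frac1{a_r}\int N^{-d}\,d\sigma\le\frac1{a_r}\Big(\frac{b_r}{ra_r}\Big)^d.
\end{equation}
Set
\[
\xi_i=\frac{\h_i}{|\h_i|},\qquad w_i=N(\h_i)+\frac1{\sqrt{nT}},\qquad\rho_i=\frac{2N(\xi_i)}{Tw_i},
\]
and order the columns so that $w_0\le w_1\le\cdots$. Then $\sum_iw_i=r+o(1)$ and $\max_i\rho_i\le2\sqrt{rn/T}=o(1)$. Since $B\subseteq S_H$ and $\rho_i\le2/(T|\h_i|)$, Lemma~\ref{lem:sep}(a) gives
\begin{equation}\label{eq:mink}
|\xi_i\pm\xi_j|\ge\max\{\rho_i,\rho_j\}\qquad(i\ne j).
\end{equation}

Partition the whole sphere into finitely many Jordan measurable pieces of positive area and diameter at most $\eps$, and project them as above. By Eq.~\eqref{eq:N}, $N$ is constant on each piece up to a factor $1+O(\eps)$, uniformly in the code. After the radii are multiplied by $1-O(\eps)$, the separation in Eq.~\eqref{eq:mink} holds for the projected points of each piece $\Omega$. The open balls of half these radii are disjoint, and they lie in an $o(1)$-neighborhood of the projected piece. Hence
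\[
\sum_{\pm\xi_i\in\Omega}\omega_d(\rho_i/2)^d\le(\mu+O(\eps)+o(1))\operatorname{area}(\Omega)
\]
with $\mu=1$. If $d=2$, Theorem~\ref{thm:ft}, applied to the disks of full radius, permits $\mu=D_2$. Weight this inequality by $N^{-d}$, sum over the pieces, and let $\eps\to0$ slowly. The result is
\begin{equation}\label{eq:one}
\sum_i(Tw_i)^{-d}\le(\mu+o(1))J.
\end{equation}

Next fix $i$, keep only the points $\pm\xi_j$ with $j\le i$, and give them the smaller radii $2N(\xi_j)/(Tw_i)$. Within a piece these radii agree up to a factor $1+O(\eps)$. By (P2), the same calculation then applies with $D_d$ in place of $\mu$. Uniformly in $i$, we get
\begin{equation}\label{eq:two}
(i+1)(Tw_i)^{-d}\le(D_d+o(1))J.
\end{equation}

Apply Jensen's inequality to Eq.~\eqref{eq:one}. Separately, solve Eq.~\eqref{eq:two} for $Tw_i$ and sum over $i$, using $\sum_{i<n}(i+1)^{1/d}\ge\frac dr n^{r/d}$. These two steps give
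\[
rT\ge(1-o(1))\max\Big\{\mu^{-1/d},\ \frac dr\,D_d^{-1/d}\Big\}J^{-1/d}\,n^{r/d}.
\]
By Eq.~\eqref{eq:J}, the lower limit is at least $\lambda_rU_r/b_r$.

\textbf{Existence of the limit.}
We use a subdivision argument of the kind familiar from minimal energy problems \cite{BHS}. Let $\kappa\in(0,\infty)$ be the lower limit, and let $\gamma$ be the reciprocal of a large integer. Take $n$ large in terms of $\gamma$ and a code with threshold $T\le(\kappa+\gamma)n^{r/d}$. Put $K=S_H$ in John position.

After changing signs of columns, write $\h_i=t_i\xi_i$, where now $t_i=\|\h_i\|_\infty$ and $\xi_i$ lies on a facet of $[-1,1]^r$ on which one coordinate equals $1$. By Eq.~\eqref{eq:N}, $\sum_it_i\le r$. For points of these facets define $\ell(\xi,\xi')=\min_b\|\xi-b\xi'\|_K$. Then
\begin{equation}\label{eq:ell}
t_i\,\ell(\xi_i,\xi_j)\ge2/T\quad(i\ne j),\qquad c\min_\pm|\xi\pm\xi'|\le\ell(\xi,\xi')\le|\xi-\xi'|.
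\end{equation}
The lower estimate for $\ell$ holds because $\|\xi-b\xi'\|_\infty\ge\big|1-|b|\big|$, which gives $\min_\pm\|\xi\pm\xi'\|_\infty\le2\|\xi-b\xi'\|_\infty$.

Cut the facets into cubic cells of side $\gamma$. If $\xi,\xi'$ lie in a cell with center $o$, and $v=\xi-\xi'$, then
\begin{equation}\label{eq:local}
\ell(\xi,\xi')=\min_b\|v-b\xi'\|_K=(1+O(\gamma))\min_b\|v-bo\|_K.
\end{equation}
Indeed, $\|v-b\eta\|_\infty\ge\max\{|b|,\|v\|_\infty-|b|\}$ for every point $\eta$ of that facet. Both minima are therefore at least $c|v|$ and are attained with $|b|\le C|v|$, so they differ by $O(\gamma|v|)$.

We discard three groups of columns, using Eq.~\eqref{eq:ell} and $(T/n)^d\le Cn$.
\begin{itemize}
\item Those with $t_i>1/(\gamma n)$. There are at most $r\gamma n$ of them.
\item Those with $t_i<\gamma/n$. Their points $\xi_i$ are $2n/(\gamma T)$-separated, so there are at most $C\gamma^dn$ of them.
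\item The other columns for which $\xi_i$ is within $\beta=\gamma^{d+2}$ of the boundary of its cell. These points are $2\gamma n/T$-separated and lie in strips of total area $O(\beta/\gamma)$. Since $n/T\to0$, there are at most $C(\beta/\gamma)\gamma^{-d}n=C\gamma n$ of them.
\end{itemize}
There remain $n_1\ge(1-C\gamma)n$ columns.

For an integer $k\ge1$, divide each cell into $k^d$ equal subcells. Replace each remaining column $t_i\xi_i$ by the $k^d$ columns $k^{-d}t_i\xi$, where $\xi$ runs over the images of $\xi_i$ under the homotheties of ratio $1/k$ from its cell onto the subcells. Since $|\xi-\xi_i|\le C\gamma$, the new matrix $H'$ satisfies $S_{H'}\subseteq K+C\gamma B\subseteq(1+C\gamma)K$.

Consider a new column $k^{-d}t_i\xi$ and the point $\xi'$ of another new column. If $\xi$ and $\xi'$ share a subcell, then $\xi-\xi'=(\xi_i-\xi_j)/k$ for some $j\ne i$. In this case Eqs.~\eqref{eq:ell} and~\eqref{eq:local} give
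\[
k^{-d}t_i\,\ell(\xi,\xi')\ge(1-C\gamma)\,2k^{-r}/T.
\]
Otherwise $|\xi\pm\xi'|\ge\beta/k$, and the left-hand side is at least $c\beta\gamma k^{-r}/n$. This exceeds $2k^{-r}/T$ because $T/n$ is large. Lemma~\ref{lem:sep}(b) now gives, for every $k$,
\[
\Gamma_2(k^dn_1,k^dn_1-r)\le(1+O(\gamma))k^rT\le(1+O(\gamma))(\kappa+\gamma)(k^dn_1)^{r/d}.
\]
The optimal threshold is nondecreasing in the length, and $(k+1)^d/k^d\to1$. The upper limit is therefore at most $(1+O(\gamma))(\kappa+\gamma)$. Letting $\gamma\to0$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:fixed}
For every $r\ge2$ we have $\frac45U_r<\kappa_r\le U_r$. Furthermore, $0.3624<\kappa_3<0.3713$.
\end{corollary}

\begin{proof}
Put $x=(r+1)/2$. The duplication formula, together with $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ and $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$, gives
\[
b_r=\frac2\pi\,\frac{\Gamma(x+\frac12)}{\Gamma(x)}\Big(\frac{\sqrt\pi}{\Gamma(x)}\Big)^{1/r}\le\frac{2\sqrt e}{\pi}\Big(\frac e2\Big)^{\frac1{2r}}.
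\]
For $r\ge8$ we thus have $b_r<1.08$ and $\lambda_r\ge7/8$.

The values $b_2,\dots,b_7$, rounded to three decimals, are $1.016$, $1.024$, $1.029$, $1.033$, $1.035$ and $1.037$. All are below $1.04$. For these $r$ we have $\lambda_r\ge5/6$. This is immediate for $r=2,3,6,7$, and for $r=4,5$ it follows from $D_3\ge\pi/\sqrt{18}$ and $D_4\ge\pi^2/16$ \cite{CS}. Hence $\lambda_r/b_r>4/5$ in every case.

Finally, $U_3=\frac12(\sqrt3/\pi)^{1/2}=0.37125\ldots$ and $b_3=\frac32\pi^{-1/3}=1.02417\ldots$, so $U_3/b_3=0.36249\ldots$.
\end{proof}

\textbf{Remark.}
For $r=2$, the value $U_2=4/\pi^2$ agrees with the exact formula $\csc^2(\frac\pi{2n})$. Table~\ref{tab:summary} compares our bounds with the earlier ones for larger $r$.

\begin{table}[htbp]
\centering
\caption{Bounds on the Leading Constant $\kappa_r$.}\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
\hline\hline
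Redundancy & Lower bound in \cite{JLHH} & This paper & Earlier upper bound\\ \hline
$r=3$ & $0.057$ & $0.3624<\kappa_3<0.3713$ & $0.901$ \cite{SC}\\ \hline
$r=4$ & $0.046$ & $0.309<\kappa_4<0.353$ & $1.874$ \cite{Li}\\ \hline
$r\to\infty$ & $(1+o(1))\frac{\sqrt2}{\pi^{3/2}r}$ & $\kappa_r=(1+o(1))\sqrt{\frac2{\pi r}}\,D_r^{-1/r}$ & $\pi+o(1)$ \cite{Li}\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

When $r\to\infty$ and $r=o(\log n)$, the optimal single-error correction threshold is asymptotic to $\sqrt{2/(\pi r)}\,D_r^{-1/r}n^{1+\frac1{r-1}}$. Well-distributed spherical codes attain this value, so they are asymptotically optimal among all real linear codes in that range. For every fixed $r\ge2$, the leading constant $\kappa_r$ exists and lies in $(\frac45U_r,U_r]$. Its exact value for an individual $r\ge3$ remains open, as does the sharp constant when $r$ is proportional to $\log n$.

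\end{document}
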